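# Finite Data-Rate Stabilization of Switched Linear Systems without Dwell-Time Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berger and Jungers proved that an average dwell time allows a stabilizable continuous-time switched linear system to be stabilized with a finite data rate, and that this can fail under arbitrary switching. We determine how far their assumption can be weakened. Consider any shift-invariant class of switching signals, and a coder that reads the state and the time spent in each mode. We show that finite data-rate stabilization, robust to small perturbations of these times, is possible if and only if the averaged system is causally stabilizable with full information over the weak closure of the class. The supremal decay rates coincide and are given by a dual formula. We then ask which classes allow finite data-rate stabilization of every system that a mode-dependent feedback stabilizes under arbitrary switching. Among classes closed under slowing down, these are exactly the classes that are equicontinuous in mean. Without this closure, no slowness is needed. For two modes, pulse-width modulated signals of unbounded frequency form such a class when their periodic duty cycle is nowhere analytic, but not when it is a trigonometric polynomial.

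## I. Introduction

This paper is concerned with switched systems controlled through a digital channel. The controller of such a system receives finitely many bits per unit of time, so it can follow neither the state nor the mode exactly. The usual remedy is to restrict how often the mode changes, by a dwell time or an average dwell time (ADT) [1], [3], [4], [12].

For continuous-time Switched Linear Systems (SLSs), Berger and Jungers [1] showed that any positive ADT is enough, provided a suitable stabilizing feedback exists in the absence of a channel. They also showed that some restriction is needed. The system $\dot x=\pm u$ cannot be stabilized with a finite data rate under arbitrary switching, because a fast square wave averages out every input in a finite list. This leaves two questions. Is averaging the only obstruction? And which restrictions on the switching signal can replace the ADT?

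We make two contributions. First, we give an exact criterion for every SLS and every shift-invariant class of signals (Theorem 1). If the averaged system is causally stabilizable over the weak limits of the class, then a finite data rate suffices, and no decay rate is lost in the supremum. The averaged controller may be discontinuous and may use the current value of the limit signal. Conversely, we prove a matching lower bound on the state for every coder–controller that tolerates small perturbations of the times spent in each mode. For dissipative systems, scalar systems and periodic signals, the criterion reduces to an open-loop test and the tolerance is not needed (Corollary 3).

Secondly, we identify replacements for the ADT that work for all systems stabilizable by mode-dependent feedback under arbitrary switching. Among assumptions that are preserved when a signal is slowed down, the weakest is equicontinuity in mean (Theorem 4). Other assumptions can allow arbitrarily fast switching at all times. Indeed, an arbitrarily small smooth modulation of the square waves of [1] turns them into a class over which every such two-mode system can be stabilized with a finite data rate (Theorem 5).

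Our coder uses one timer per mode. Proposition 2 gives two conditions under which the point samples used in [1] suffice, and the negative results hold for both kinds of coder. We do not give explicit bounds on the data rate.

Section II sets up the problem and Section III states the results. Section IV constructs the coder–controller, and Section V contains the converse and the remaining proofs. Section VI works out an example.

*Notation.* $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $|E|$ is the Lebesgue measure or the cardinality of $E$. $\Delta$ is the probability simplex in $\mathbb R^N$, with vertices $\mathbf e_1,\dots,\mathbf e_N$. A class-$\mathcal K$ function is continuous, strictly increasing and zero at zero. A supremum over an empty set of decay rates is $0$.

## II. Problem formulation

### A. Switched linear systems

We consider the SLS
$$\dot x(t)=A_{\sigma(t)}x(t)+B_{\sigma(t)}u(t),\qquad x(0)\in K, \tag{1}$$
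where $x(t)\in\mathbb R^d$, $u(t)\in\mathbb R^c$, and $K$ is a compact neighborhood of $0$. The *switching signal* $\sigma:\mathbb R_{\ge0}\to\{1,\dots,N\}$, $N\ge2$, is right-continuous and has finitely many switches in each bounded interval. We put $a=\max_i\|A_i\|$.

A *class* is a nonempty set $\mathcal S$ of switching signals that is closed under the shifts $\sigma\mapsto\sigma(s+\cdot)$, $s\ge0$.

The system is *classically stabilizable* if there are $L,D,\mu>0$ and a feedback $u=\varphi(x,\sigma)$, with $\|\varphi(x,i)\|\le L\|x\|$, whose closed loop is well posed and satisfies
$$\|x(t)\|\le De^{-\mu t}\|x(0)\| \tag{2}$$
for all switching signals and initial states. This corresponds to Assumption 2 of [1] with $\mu_1=0$. Theorem 1 does not assume it.

### B. The averaged system

A *duty signal* is a measurable function $\theta:\mathbb R_{\ge0}\to\Delta$, taken up to null sets. Let $\mathcal D$ be the set of duty signals. We identify a switching signal $\sigma$ with $\mathbf e_{\sigma(\cdot)}\in\mathcal D$. Define
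$$Z_\theta(t)=\int_0^t\theta(s)\,ds,\qquad \operatorname{dist}_T(\theta,\theta')=\max_{t\le T}\|Z_\theta(t)-Z_{\theta'}(t)\|.$$
The coordinates of $Z_\sigma(t)$ are the times spent in each mode, which we call the *timers*. By the Arzelà–Ascoli theorem, the pseudometrics $\operatorname{dist}_T$ make $\mathcal D$ a compact metrizable space. Its convergence is weak-$*$ convergence in $L^\infty$. We write $\overline{\mathcal S}$ for the closure of $\mathcal S$ in $\mathcal D$.

The *averaged system* is
$$\dot x=A_{\theta(t)}x+B_{\theta(t)}u,\qquad A_\theta=\sum_i\theta_iA_i,\quad B_\theta=\sum_i\theta_iB_i. \tag{3}$$
Its solution from $\xi$ is denoted by $X(t;\theta,\xi,u)$, and its transition matrix by $\Phi_\theta(t,s)$.

Throughout, $\Theta$ is a nonempty, closed, shift-invariant subset of $\mathcal D$, the main case being $\Theta=\overline{\mathcal S}$. Let $\mathcal F_t$ be the $\sigma$-algebra generated by the maps $\theta\mapsto Z_\theta(s)$, $s\le t$.

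A *policy* assigns to each $\theta\in\Theta$ a locally integrable input $u^\theta$, in such a way that $\theta\mapsto\int_0^tu^\theta$ is $\mathcal F_t$-measurable for every $t$. Policies model causal control with full information. For instance, a feedback $u(t)=F(\theta(t))x(t)$ with $F$ continuous defines a policy for each initial state.

Let $\lambda_{\rm av}(\Theta)$ be the supremum of the $\lambda>0$ for which there is $C$ such that, for every $\xi$, some policy achieves
$$\|X(t;\theta,\xi,u^\theta)\|\le Ce^{-\lambda t}\|\xi\|\qquad\forall\,\theta\in\Theta,\ t\ge0 .$$

For $\delta>0$, let $\Theta^\delta$ be the class of switching signals $\sigma$ such that, for every $s\ge0$, some $\theta\in\Theta$ satisfies $\operatorname{dist}_{1/\delta}(\sigma(s+\cdot),\theta)\le\delta$. If $\Theta=\overline{\mathcal S}$, then $\Theta^\delta$ contains $\mathcal S$ and all its small perturbations in the sense of timers.

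### C. Coder–controller

A *coder–controller* has a sampling period $\tau_s>0$ and finite alphabets $\mathcal E_k$. At time $k\tau_s$ the coder sends a symbol $e_k\in\mathcal E_k$, which may be any function of $x(0)$ and $\sigma|_{[0,k\tau_s]}$. These data determine the past states. The controller then applies, on $[k\tau_s,(k+1)\tau_s)$, an integrable input determined by $e_0,\dots,e_k$. The *data rate* is
$$R=\limsup_{k\to\infty}\frac1{k\tau_s}\sum_{j<k}\log_2|\mathcal E_j|.$$
The coder is *sampled* if $e_k$ depends only on the values $x(j\tau_s)$ and $\sigma(j\tau_s)$, $j\le k$. This is the model of [1].

The coder–controller *stabilizes (1) over $\mathcal S$ with decay rate $\lambda>0$* if, for some class-$\mathcal K$ function $g$,
$$\|x(t)\|\le g(\|x(0)\|)\,e^{-\lambda t}\qquad\forall\,\sigma\in\mathcal S,\ x(0)\in K,\ t\ge0 .$$
Let $\lambda_{\rm fin}(\mathcal S)$ be the supremum of the decay rates achievable with $R<\infty$.

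## III. Main results

### A. Finite data-rate stabilization

Fix an integer $T\ge1$, and let $G_\theta(s,t)=\int_s^t\Phi_\theta(T,r)B_{\theta(r)}\,dr$. A *certificate* of horizon $T$ consists of a Borel probability measure $\mathbb P$ on $\Theta$ and a Borel map $q:\Theta\to\mathbb R^d$, with $\|q\|\le1$, such that
$$\mathbb E\big[q^\top G_\theta(s,t)\,\big|\,\mathcal F_s\big]=0\qquad\forall\,0\le s\le t\le T. \tag{4}$$
A certificate describes a random duty signal against which no bounded causal input can change the mean of $q^\top x(T)$. Its *vector* is $p=\mathbb E[\Phi_\theta(T,0)^\top q]$. Let $\rho_T$ be the supremum of $\|p\|$ over all certificates of horizon $T$, and put
$$\lambda^*(\Theta)=\max\Big\{0,\ \sup_{T\ge1}\frac{-\ln\rho_T}{T}\Big\}\in[0,\infty].$$

**Theorem 1.** *For every system (1) and every $\Theta$, the following hold.*

*(a) If $0<\lambda<\lambda^*(\Theta)$, then for some $\delta>0$ a coder–controller with a fixed finite alphabet stabilizes (1) over $\Theta^\delta$ with decay rate $\lambda$. The coder reads only the state and the timers, at the sampling times.*

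*(b) If a coder–controller stabilizes (1) over $\Theta^\delta$ with decay rate $\lambda$, for some $\delta>0$, then $\lambda\le\lambda^*(\Theta)$.*

*(c) $\lambda_{\rm av}(\Theta)=\lambda^*(\Theta)$.*

*Consequently,*
$$\sup_{\delta>0}\lambda_{\rm fin}(\Theta^\delta)=\lambda_{\rm av}(\Theta)=\lambda^*(\Theta),$$
*and $\lambda_{\rm fin}(\mathcal S)\ge\lambda_{\rm av}(\overline{\mathcal S})$ for every class $\mathcal S$.*

The tolerance $\delta$ in (b) prevents the coder from inferring the future of $\sigma$ from fine details that disappear in the weak limit. It plays no role under arbitrary switching, where $\Theta=\mathcal D$ and $\Theta^\delta$ is the class of all switching signals. Thus a finite data rate suffices under arbitrary switching exactly when (3) is stabilizable with full information over all duty signals.

**Proposition 2.** *The coder in Theorem 1(a) can be taken to be sampled in each of the following cases.*

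*(i) For some $w\in\mathbb R^c$, the vectors $B_1w,\dots,B_Nw$ are affinely independent. For $N=2$ this means $B_1\ne B_2$. Samples of the state are then sufficient.*

*(ii) $\Theta=\overline{\mathcal S}$, stabilization is required over $\mathcal S$ only, and*
$$\sup_{\sigma\in\mathcal S}\big|\{t\in[0,1]:\sigma(t)\ne\sigma(\lfloor mt\rfloor/m)\}\big|\to0\quad\text{as } m\to\infty .$$

Case (ii) covers every class with a bounded number of switches per unit of time.

### B. Open-loop criteria

The following condition involves only one duty signal at a time:

**(NC)** For all $\theta\in\overline{\mathcal S}$ and $\xi\in\mathbb R^d$, $\ \inf_u\|X(T;\theta,\xi,u)\|\to0$ as $T\to\infty$.

**Corollary 3.** *For every class $\mathcal S$, (NC) is necessary for $\lambda_{\rm fin}(\mathcal S)>0$. It is also sufficient in each of the following cases:*

*(i) $A_i+A_i^\top\preceq0$ for all $i$;*

*(ii) $d=1$;*

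*(iii) all signals in $\mathcal S$ are $1$-periodic.*

Consider the counterexample of [1], where $A_1=A_2=0$, $B_1=-1$ and $B_2=1$. Here (NC) fails exactly when the constant $(\frac12,\frac12)$ belongs to $\overline{\mathcal S}$. By Proposition 2(i), this system is therefore stabilizable over $\mathcal S$ with a finite data rate, in the model of [1], if and only if
$$\inf_{\sigma\in\mathcal S}\ \max_{t\le T}\Big|\int_0^tB_{\sigma(s)}\,ds\Big|>0\quad\text{for some }T .$$
Section VI shows that (NC) is not sufficient in general.

### C. Replacements for the average dwell time

Call a class $\mathcal S$ *harmless* if $\lambda_{\rm fin}(\mathcal S)>0$ for every classically stabilizable system with $N$ modes, of any dimensions $d$ and $c$. Call it *closed under slowing down* if $\sigma(\varepsilon\,\cdot)\in\mathcal S$ whenever $\sigma\in\mathcal S$ and $0<\varepsilon\le1$. Dwell-time and ADT classes have the latter property.

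**Theorem 4.** *Let $\mathcal S$ be a class closed under slowing down. The following are equivalent.*

*(i) $\mathcal S$ is harmless.*

*(ii) $\mathcal S$ is equicontinuous in mean:*
$$\sup_{\sigma\in\mathcal S}|\{t\in[0,1]:\sigma(t+h)\ne\sigma(t)\}|\to0\quad\text{as }h\downarrow0 .$$

*(iii) Every constant signal in $\overline{\mathcal S}$ is a vertex of $\Delta$.*

*If they hold, then (2) implies $\lambda_{\rm fin}(\mathcal S)\ge\mu$. If they fail, there is a scalar counterexample with all $A_i=0$.*

These conditions are strictly weaker than an ADT. Consider the signals for which every interval $I$ with $|I|\le1$ contains a switch-free open subinterval of length $|I|/8$. This class is closed under slowing down and satisfies (iii). It contains signals that switch at all the times $k+2^{-j}$, with integers $1\le j\le k$, and these have no ADT.

Next we drop closure under slowing down. Let $N=2$, and let $\alpha:\mathbb R\to(0,1)$ be continuous and $1$-periodic. On each interval $I=[j/n,(j+1)/n)$, let $\sigma_n$ equal $1$ during an initial time $\int_I\alpha$, and $2$ afterwards. Let $\mathcal S_\alpha$ consist of all shifts of all $\sigma_n$, $n\ge1$. For $\alpha\equiv\frac12$, these are square waves like those in the impossibility proof of [1].

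**Theorem 5.** *(a) If $\alpha$ is real-analytic on no open interval, then $\mathcal S_\alpha$ is harmless.*

*(b) If $\alpha$ is a trigonometric polynomial, then $\mathcal S_\alpha$ is not harmless.*

In (a), $\alpha$ may be $C^\infty$ and arbitrarily close to $\frac12$. Both kinds of duty cycle are uniformly dense. Hence neither the switching frequency nor an approximate knowledge of the duty cycle decides whether a class is harmless.

### D. Comparison with other works

The closest work is [1]. Its coder–controller has an explicit data rate and does not need to know the additive constant in the ADT inequality. Our design depends on the class, and hence on that constant in the ADT case. In exchange, it applies to every class and comes with a converse. The results of [3], [4] are sufficient conditions under dwell-time assumptions, and the minimal data rate in [2] concerns a controller that knows the mode.

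Wakaiki and Yamamoto [5] obtain convergence to a neighborhood of the origin when the total mismatch time between the true and sampled modes is small. The sufficiency part of Theorem 4 rests on the same mechanism. Theorem 5(a) does not.

Blanchini [6] proved that, for continuous-time systems with a convex parameter dependence and unconstrained parameter variations, gain-scheduled stabilizability implies robust stabilizability. Theorem 1 is in this spirit, but allows arbitrary constraints on the trajectories and adds the channel. The recent result of [7] on controller memory concerns discrete time and arbitrary switching.

Several tools are borrowed. Weak-$*$ compactness and the dissipation argument in Corollary 3(i) are familiar from persistently excited systems [8]. The duality in Lemma 7 is of the kind used for nonanticipativity constraints [9] and robust hedging [10]. Lemma 8 is sum-up rounding [11]. The dead zone and the final interpolation in Section IV follow [1], [13].

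## IV. Description of the coder–controller

This section proves Theorem 1(a) and Proposition 2. The main step replaces arbitrary causal control by rules that depend continuously on finitely many past timer readings.

### A. Parameters definition

**Lemma 6.** *The map $(\theta,\xi,u)\mapsto X(\cdot\,;\theta,\xi,u)$ is continuous from $\mathcal D\times\mathbb R^d\times L^1[0,T]$ to $C[0,T]$.*

*Proof.* See Appendix A. ∎

By compactness, a continuous function on $\mathcal D$ that depends only on $\theta|_{[0,T]}$ is uniformly continuous for $\operatorname{dist}_T$.

A *rule* is a finite sum
$$u^\theta=\sum_lf_l(\theta)\,\mathbf 1_{[s_l,t_l)},\qquad0\le s_l<t_l\le T,$$
where each $f_l:\mathcal D\to\mathbb R^c$ is a continuous function of finitely many vectors $Z_\theta(r)$ with $r\le s_l$. Rules are policies, and they are defined on all of $\mathcal D$.

**Lemma 7.** *If $\rho'>\rho_T$ and $\|\xi\|\le1$, then some rule satisfies $\|X(T;\theta,\xi,u^\theta)\|<\rho'$ for all $\theta\in\Theta$.*

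*Proof.* We work in $C(\Theta;\mathbb R^d)$ with the maximum norm. By Lemma 6, this space contains $y(\theta)=\Phi_\theta(T,0)\xi$. It also contains the linear subspace $\mathcal L$ of the maps $\theta\mapsto\sum_lG_\theta(s_l,t_l)f_l(\theta)$ produced by rules. It suffices to show that the distance from $y$ to $\mathcal L$ is at most $\rho_T$.

By the Hahn–Banach theorem, this distance equals $\ell(y)$ for a functional $\ell$ of norm at most $1$ that vanishes on $\mathcal L$. By the Riesz representation theorem and the polar decomposition of vector measures, $\ell(f)=\mathbb E[q^\top f]$ for a probability measure $\mathbb P$ and a Borel map $q$ with $\|q\|\le1$.

Since $\ell$ vanishes on $\mathcal L$, we have $\mathbb E[q^\top G_\theta(s,t)f(\theta)]=0$ for every continuous function $f$ of finitely many $Z_\theta(r)$, $r\le s$. The monotone class theorem extends this to all bounded $\mathcal F_s$-measurable $f$, which gives (4). Thus $(\mathbb P,q)$ is a certificate, and $\ell(y)=p^\top\xi\le\rho_T$. ∎

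Let $0<\lambda<\lambda^*(\Theta)$. Choose an integer $T$ and numbers $\rho',\rho$ with
$$\rho_T<\rho'<\rho<e^{-\lambda T}.$$
Write $\rho=e^{-\lambda'T}$, so that $\lambda'>\lambda$. Put $\varepsilon=(\rho-\rho')/3$ and $\eta=\varepsilon e^{-aT}$. Let $\Xi$ be a finite $\eta$-net of the closed unit ball, containing $0$. For each $\xi\in\Xi$, take a rule $u_\xi$ from Lemma 7, with $u_0=0$.

Each map $\theta\mapsto X(T;\theta,\xi,u_\xi^\theta)$ is continuous on $\mathcal D$. Choose $\delta\in(0,1/T]$ such that each of these finitely many maps changes by at most $\varepsilon$ when $\theta$ moves by at most $\delta$ in $\operatorname{dist}_T$. Choose $\kappa>0$ with $\kappa e^{aT}\max_i\|B_i\|\le\varepsilon$. Adding the three errors gives, for $\sigma\in\Theta^\delta$ and $\xi\in\Xi$,
$$\|x_0-\xi\|\le\eta,\quad\|v-u_\xi^\sigma\|_{L^1[0,T]}\le\kappa\quad\Longrightarrow\quad\|X(T;\sigma,x_0,v)\|\le\rho. \tag{5}$$

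Next, choose $\beta>0$ such that the following holds for $\tau_s=1/m$ and all sufficiently large integers $m$. Suppose that $\hat\theta_j\in\mathcal D$ and $v_j\in\mathbb R^c$ satisfy
$$\operatorname{dist}_{j\tau_s}(\hat\theta_j,\sigma)\le\beta,\qquad\|v_j-u_\xi^{\hat\theta_j}(j\tau_s)\|\le\beta\qquad(0\le j<mT). \tag{6}$$
Then the step function with values $v_j$ is within $\kappa$ of $u_\xi^\sigma$ in $L^1[0,T]$.

Such a $\beta$ exists, uniformly in $\sigma\in\mathcal D$ and $\xi\in\Xi$. Indeed, the value of a rule at $j\tau_s$ involves only the $f_l$ with $s_l\le j\tau_s$, and these are bounded and uniformly continuous. Moreover, $u_\xi^\sigma$ is constant on all sampling intervals except for a number bounded independently of $m$.

Fix such an $m$ with $2\tau_s\le\beta$. Let $\mathcal V\subset\mathbb R^c$ be a finite set that contains $0$ and is $\beta/2$-dense in a ball containing all values of the rules $u_\xi$. Finally, choose $r_0>0$ with $K\subseteq\{\|x\|\le r_0\}$, and put $r_k=r_0\rho^k$.

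### B. Coder implementation

The alphabet is $\mathcal V$, and the coder works in blocks $[kT,(k+1)T)$.

1. At time $kT$, if $\|x(kT)\|\le\eta r_k$, it sets $\xi_k=0$ and sends $0$ throughout the block. Otherwise it picks a point $\xi_k\in\Xi$ nearest to $x(kT)/r_k$ and performs steps 2 and 3.
2. At time $kT+j\tau_s$, $0\le j<mT$, it picks $\hat\theta_j\in\mathcal D$ whose timers agree with those of $\sigma(kT+\cdot)$ at $0,\tau_s,\dots,j\tau_s$.
3. It sends a point $v_j\in\mathcal V$ nearest to $u_{\xi_k}^{\hat\theta_j}(j\tau_s)$.

### C. Controller implementation

On receiving $v\in\mathcal V$ during block $k$, the controller applies $u=r_kv$ until the next sampling time. The data rate is $m\log_2|\mathcal V|<\infty$.

### D. Proof of the correctness of the coder–controller

*Proof of Theorem 1(a).* Step 2 gives $\operatorname{dist}_{j\tau_s}(\hat\theta_j,\sigma(kT+\cdot))\le2\tau_s\le\beta$. So (6) holds in every block with $\xi_k\neq0$. In the other blocks the input equals $u_0=0$. By (5), linearity and induction, $\|x(kT)\|\le r_k$ for all $k$. The input in block $k$ is bounded by a constant times $r_k$, and therefore
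$$\|x(t)\|\le C_1e^{-\lambda't}\qquad\forall\,t\ge0. \tag{7}$$

Let $k$ be the first block with $\xi_k\ne0$, if there is one. Before that block the input is zero, so $\|x(t)\|\le e^{at}\|x(0)\|$. At its start,
$$\eta r_0e^{-\lambda'kT}<\|x(kT)\|\le e^{akT}\|x(0)\|.$$
Combining this with (7) for $t\ge kT$ gives $\|x(t)\|\le C_2e^{at}\|x(0)\|$ for all $t\ge0$, where $C_2=\max\{1,C_1/(\eta r_0)\}$.

Take the geometric mean of this bound and (7), with weights $\gamma=(\lambda'-\lambda)/(\lambda'+a)$ and $1-\gamma$. We obtain $\|x(t)\|\le C_3\|x(0)\|^\gamma e^{-\lambda t}$, as required. ∎

*Proof of Proposition 2.* Timers were used only to obtain the first inequality in (6). In case (ii), the sample-and-hold version of $\sigma(kT+\cdot)$ satisfies this inequality for large $m$.

In case (i), we recover the timers from the state. Consider a block with $\xi_k\neq0$, and divide states and inputs by $r_k$. Let $M(x,v)$ be the matrix with columns
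$$(A_i-A_N)x+(B_i-B_N)v,\qquad1\le i<N.$$
By assumption, $M(0,w)$ is injective. Since $M(x,v+sw)=M(x,v)+sM(0,w)$, the Gram determinant of $M(x,v+sw)$ is a polynomial in $s$ of degree exactly $2N-2$.

Fix a set $J$ of $2N-1$ real numbers with $\|sw\|\le\beta/2$ for $s\in J$. For every $(x,v)$, the matrix $M(x,v+sw)$ is injective for at least one $s\in J$. With inputs in $\mathcal V+Jw$, the normalized state stays during the block in a compact set that does not depend on $m$. By compactness, the best $s\in J$ makes the least singular value of this matrix at least some $c_0>0$, also independent of $m$.

The coder now sends $v=v_j+sw$, with the best $s$ for the current state $x_j$. The alphabet remains finite, and the second inequality in (6) still holds. Let $z_j$ list the times spent in modes $1,\dots,N-1$ during the next sampling interval. Then
$$x_{j+1}-x_j=\tau_s(A_Nx_j+B_Nv)+M(x_j,v)z_j+O(\tau_s^2),$$
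with a uniform constant. Hence the state samples determine each $z_j$ up to $O(\tau_s^2)$, and the timers of the block up to $O(\tau_s)$.

In step 2, the coder picks any $\hat\theta_j$ consistent with these estimates and their error bounds. One exists, namely the true signal. Its distance from the true signal is $O(\tau_s)$, which is at most $\beta$ for large $m$. ∎

## V. Proofs of the converse and of the explicit criteria

### A. The converse

**Lemma 8.** *For every $h>0$ there is a map $M_h$ from duty signals to switching signals such that $\|Z_\theta(t)-Z_{M_h\theta}(t)\|\le2Nh$ for all $t$, and $(M_h\theta)|_{[0,t]}$ is a finite-valued $\mathcal F_t$-measurable function of $\theta$. In particular, $M_h\Theta\subseteq\Theta^\delta$ if $4Nh\le\delta$.*

*Proof.* On $[jh,(j+1)h)$, let $\sigma=M_h\theta$ be the first index of a largest coordinate of $Z_\theta(jh)-Z_\sigma(jh)$. The coordinates sum to zero, so the selected one is nonnegative. Only that coordinate can decrease during the interval, and by at most $h$. Hence all coordinates stay at least $-h$, and their absolute values sum to at most $2Nh$. Shifting both signals at most doubles the bound. ∎

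**Lemma 9.** *Let $(\mathbb P,q)$ be a certificate of horizon $T$ with vector $p$. If the trajectories of a policy from $\xi$ are bounded on $[0,T]$, uniformly in $\theta\in\Theta$, then*
$$\mathbb E\big[q^\top X(T;\theta,\xi,u^\theta)\big]=p^\top\xi .$$

*Proof.* See Appendix B. ∎

*Proof of Theorem 1(b).* Choose $r>0$ such that $K$ contains the closed ball of radius $r$. Take a certificate of horizon $T$ with $p\ne0$, and put $\xi=rp/\|p\|$. The controller can produce only a finite set $\mathcal U_T$ of inputs on $[0,T]$.

For $4Nh\le\delta$, let $u_h^\theta$ be the input it produces when (1) starts at $\xi$ and is driven by $M_h\theta\in\Theta^\delta$. By Lemma 8 this is a policy, however irregular the coder may be. By stabilization,
$$\|X(T;M_h\theta,\xi,u_h^\theta)\|\le g(r)e^{-\lambda T}.$$
Since $\mathcal U_T$ is finite and independent of $h$, Lemmas 6 and 8 show that replacing $M_h\theta$ by $\theta$, with the same input, changes the final state by $o(1)$ as $h\to0$, uniformly in $\theta$.

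Lemma 9 now gives $r\|p\|\le g(r)e^{-\lambda T}$. Therefore $\rho_T\le(g(r)/r)e^{-\lambda T}$ for all $T$, and $\lambda^*(\Theta)\ge\lambda$. ∎

*Proof of Theorem 1(c).* If policies achieve the bound $Ce^{-\lambda t}\|\xi\|$, then Lemma 9 with $\xi=p$ gives $\rho_T\le Ce^{-\lambda T}$ for all $T$. Hence $\lambda_{\rm av}\le\lambda^*$.

Conversely, let $0<\lambda<\lambda^*$ and $\xi\ne0$. Use the blocks of Section IV with $r_0=\|\xi\|$, taking for $\xi_k$ the first point of $\Xi$ within $\eta$ of $x(kT)/r_k$. In block $k$, apply $r_k$ times the rule $u_{\xi_k}$ evaluated on $\theta(kT+\cdot)\in\Theta$. This defines a policy. As before, $\|x(kT)\|\le r_k$, and so $\|x(t)\|\le Ce^{-\lambda t}\|\xi\|$. ∎

### B. Proof of Corollary 3

*Necessity.* Let $\sigma_n\in\mathcal S$ converge to $\theta$, and fix $\xi\in K$ and $T$. Along a subsequence, the controller produces the same input $u$ on $[0,T]$. Lemma 6 gives $\|X(T;\theta,\xi,u)\|\le g(\|\xi\|)e^{-\lambda T}$. Scaling $\xi$ yields (NC).

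For sufficiency, we assume (NC) and show that $\lambda_{\rm av}(\overline{\mathcal S})>0$. Theorem 1 then applies.

*Case (i).* Take $u=-B_\theta^\top x$, so that $\frac d{dt}\|x\|^2\le-2\|u\|^2$. By shift invariance, it suffices to find a time at which the closed loop contracts uniformly over $\overline{\mathcal S}$.

Suppose there is none. Then there are $\theta_n\in\overline{\mathcal S}$ and unit initial states $\xi_n$ with $\|x_n(n)\|\ge1-1/n$, whence $\int_0^n\|u_n\|^2\le1/n$. Pass to a subsequence with $\theta_n\to\theta$ and $\xi_n\to\xi$. By Lemma 6, $x_n$ converges locally uniformly to $z=\Phi_\theta(\cdot,0)\xi$, and $\|z\|\equiv1$.

The weak limit of $B_{\theta_n}^\top x_n=-u_n$ is $B_\theta^\top z$, so $B_\theta^\top z=0$. Also $(A_\theta+A_\theta^\top)z=0$, because this matrix is negative semidefinite and $\|z\|$ is constant. Thus $z^\top x$ is constant along every trajectory of (3) for this $\theta$. Starting from $\xi$ gives $\|x(t)\|\ge1$ for every input, contrary to (NC).

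*Case (ii).* The feedback $u=-kB_\theta^\top x$ gives $x(t)=\xi\exp F_k(t,\theta)$, where
$$F_k(t,\theta)=\int_0^t\big(A_{\theta(s)}-k\|B_{\theta(s)}\|^2\big)\,ds.$$
For each $\theta\in\overline{\mathcal S}$, we have $F_k(t,\theta)<-1$ for some positive integers $k$ and $t$. If $B_\theta$ is not almost everywhere zero, take $t$ and then $k$ large. Otherwise use (NC).

The function $F_k(t,\theta)$ is nonincreasing in $k$. It is upper semicontinuous in $\theta$, because the $L^2$ norm is weakly lower semicontinuous. By compactness, there are $k$ and $T$ such that every $\theta\in\overline{\mathcal S}$ has $F_k(t,\theta)<-1$ for some $t\in\{1,\dots,T\}$. Iterating along shifts gives uniform exponential decay.

*Case (iii).* Every $\theta\in\overline{\mathcal S}$ is $1$-periodic. By (NC), applied to a basis, there are an integer $T_\theta\ge1$ and an integrable matrix function $U_\theta$ such that the input $U_\theta(t)\xi$ maps $\xi$ to $x(T_\theta)$ with operator norm less than $\frac12$. By Lemma 6, the same input works on a neighborhood of $\theta$. Finitely many such neighborhoods cover $\overline{\mathcal S}$.

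Apply zero input on $[0,1]$. By periodicity, the first neighborhood in this list that contains the actual signal is an $\mathcal F_1$-measurable function of it. From time $1$ on, apply the corresponding input repeatedly, each time with the current state as $\xi$. This policy gives uniform exponential decay. ∎

### C. Proof of Theorem 4

Call a duty signal *pure* if almost all its values are vertices. For pure signals,
$$\int_0^T\|\theta_n-\theta\|^2=2\int_0^T(1-\theta_n^\top\theta).$$
So weak convergence of pure signals to a pure signal is convergence in $L^2[0,T]$.

*(i)⇒(iii).* Suppose $\overline{\mathcal S}$ contains a constant $\vartheta$ with $0<\vartheta_j<1$ for some $j$. Take $d=c=1$, all $A_i=0$, $B_j=1-\vartheta_j$, and $B_i=-\vartheta_j$ for $i\ne j$. The feedback $u=-x/B_\sigma$ satisfies (2). However, $B_\vartheta=0$, so (NC) fails.

*(ii)⇒(iii).* Let $\omega(h)$ be the supremum of the measures in (ii) over $\sigma\in\mathcal S$ and lags at most $h$. The moving average $\sigma^h(t)=h^{-1}\int_t^{t+h}\mathbf e_{\sigma(s)}\,ds$ satisfies $\int_0^1\|\sigma^h-\mathbf e_\sigma\|\le\sqrt2\,\omega(h)$. If $\sigma_n$ converges to a constant $\vartheta$, then $\sigma_n^h\to\vartheta$ uniformly on $[0,1]$. Hence $\vartheta$ is within $\sqrt2\,\omega(h)$ of the set of vertices, for every $h$.

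*(iii)⇒(ii).* Shifts and slowing down are continuous on $\mathcal D$, so they preserve $\overline{\mathcal S}$. If $s$ is a Lebesgue point of $\theta\in\overline{\mathcal S}$, then $\theta(s+\varepsilon\,\cdot)$ converges to the constant $\theta(s)$ as $\varepsilon\to0$. By (iii), every signal in $\overline{\mathcal S}$ is therefore pure. It follows that $\overline{\mathcal S}$ is compact in $L^2[0,2]$. Translations converge uniformly on compact subsets of $L^2$, which gives (ii).

*(iii)⇒(i).* As just shown, all signals in $\overline{\mathcal S}$ are pure. Assume (2), and take a certificate of horizon $T$ and a state $\xi$. Let $u_h^\theta$ be the input produced from $\xi$ by the classical feedback under the signal $M_h\theta$. By Lemma 8 this is a policy, and it is bounded by $LD\|\xi\|$.

For each $\theta\in\overline{\mathcal S}$, we have $M_h\theta\to\theta$ in $L^1[0,T]$. By Gronwall's inequality,
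$$X(T;\theta,\xi,u_h^\theta)-X(T;M_h\theta,\xi,u_h^\theta)\to0,$$
and this difference is uniformly bounded. Lemma 9, (2) and dominated convergence give $p^\top\xi\le De^{-\mu T}\|\xi\|$. Thus $\rho_T\le De^{-\mu T}$, and Theorem 1 yields $\lambda_{\rm fin}(\mathcal S)\ge\mu$. ∎

### D. Proof of Theorem 5

The timers of $\sigma_n$ and of $(\alpha,1-\alpha)$ agree at all multiples of $1/n$. Hence $\overline{\mathcal S_\alpha}$ consists of $\mathcal S_\alpha$ and the shifts of $(\alpha,1-\alpha)$.

*Part (a).* Consider a classically stabilizable system. By Corollary 3(iii), it suffices to check (NC). For switching signals this follows from (2), so let $\theta$ be a shift of $(\alpha,1-\alpha)$.

Let $\mathcal R$ be the smallest subspace that contains the ranges of $B_1,B_2$ and is invariant under $A_1,A_2$. Every response from the zero state lies in $\mathcal R$. Therefore (2) implies that $\Phi_\sigma(T,0)\xi$ is within $De^{-\mu T}\|\xi\|$ of $\mathcal R$, for every switching signal $\sigma$. By Lemma 6, the same holds for $\theta$. It remains to show that inputs supported on $I=[T-1,T]$ can add any vector of $\mathcal R$ to $x(T)$.

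Let $q$ be orthogonal to all vectors that can be added, and put $y(t)=\Phi_\theta(T,t)^\top q$. On $I$, we have $\dot y=-A_\theta^\top y$ and $y^\top B_\theta=0$. We claim that, for any vectors $v_1,v_2$,
$$y^\top(\theta_1v_1+\theta_2v_2)\equiv0\text{ on }I\quad\Longrightarrow\quad y^\top v_1\equiv y^\top v_2\equiv0\text{ on }I. \tag{8}$$
The hypothesis reads $\theta_1\,y^\top(v_2-v_1)=y^\top v_2$. Suppose $y^\top(v_2-v_1)$ is nonzero somewhere. Then, on a subinterval, $\theta_1$ is a rational function of $y$. Substituting it into $\dot y=-A_\theta^\top y$ gives an autonomous equation with an analytic right-hand side. So $y$, and then $\theta_1$, is analytic on that subinterval, contrary to the assumption. Thus $y^\top(v_2-v_1)\equiv0$, and (8) follows.

Let $W=\{v:y^\top v\equiv0\text{ on }I\}$. By (8), $W$ contains the ranges of $B_1$ and $B_2$. If $v\in W$, differentiation gives $y^\top(\theta_1A_1v+\theta_2A_2v)\equiv0$, so $A_1v,A_2v\in W$ by (8). Hence $\mathcal R\subseteq W$, and $q=y(T)$ is orthogonal to $\mathcal R$. This proves (a).

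*Part (b).* Take as state space the span $V$ of the translates of $\alpha$, with the inner product of $L^2[0,1]$. It consists of the real trigonometric polynomials whose frequencies occur in $\alpha$. Since $0<\alpha<1$, both $\alpha$ and $1-\alpha$ have nonzero mean. So $V$ contains the constants and is also spanned by the translates of $1-\alpha$.

Define a single-input system by
$$A_1=A_2=A:\ f\mapsto-f',\qquad B_1=1-\alpha,\qquad B_2=-\alpha .$$
The operator $A$ is skew-symmetric, and $e^{-At}f=f(t+\cdot)$.

We first check (2) for the feedback $u=-\langle B_\sigma,x\rangle$, for which $\frac d{dt}\|x\|^2=-2u^2$. Suppose the closed loop does not contract uniformly at time $1$. Then there are switching signals converging to some $\theta\in\mathcal D$, and unit initial states converging to some $\xi$, whose inputs tend to zero in $L^2[0,1]$. The trajectories converge uniformly to $e^{At}\xi$, and so
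$$\int_0^1\sum_i\theta_i(t)\langle B_i,e^{At}\xi\rangle^2\,dt=0.$$
For some $i$, the analytic function $\langle B_i,e^{At}\xi\rangle$ vanishes on a set of positive measure, hence identically. Then $\xi$ is orthogonal to all translates of $B_i$, which contradicts $\|\xi\|=1$. The system is thus classically stabilizable.

Now let $z_0\in V\setminus\{0\}$ represent evaluation at $0$, and put $z(t)=e^{At}z_0$. Then $\langle f,z(t)\rangle=f(t)$ for all $f\in V$. For $\theta=(\alpha,1-\alpha)$, we get
$$\langle B_{\theta(t)},z(t)\rangle=\alpha(t)(1-\alpha(t))-(1-\alpha(t))\alpha(t)=0 .$$
So $\langle z,x\rangle$ is constant under every input, while $\|z\|$ is constant. Condition (NC) fails, and Corollary 3 gives $\lambda_{\rm fin}(\mathcal S_\alpha)=0$. ∎

## VI. An example

This example shows that randomness in the certificates cannot be dispensed with. Let $n_1,n_2,n_3$ be unit vectors in $\mathbb R^2$ with sum zero, and let $\nu\ge0$. Take four modes, with
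$$A_i=\nu I\ \ (1\le i\le4),\qquad B_j=I-2n_jn_j^\top\ \ (1\le j\le3),\qquad B_4=I .$$
All $B_i$ are invertible, so the system is classically stabilizable at any decay rate.

Let $\Theta$ consist of all shifts of the signals equal to $\frac12(\mathbf e_{j_k}+\mathbf e_4)$ on $[k-1,k)$, $k\ge1$, where $j_k\in\{1,2,3\}$ and $j_{k+1}\ne j_k$. On such an interval, $B_\theta$ is the projection $P_{j_k}=I-n_{j_k}n_{j_k}^\top$.

The ranges of two consecutive projections span the plane, so every $\theta\in\Theta$ gives a controllable system on $[0,3]$. By Lemma 6 and compactness, this persists near $\Theta$. Thus the class $\Theta^\delta$ satisfies (NC) for small $\delta$. Nevertheless,
$$\lambda^*(\Theta)=\max\{0,\ln2-\nu\}.$$

For the upper bound, fix $j_1$ and choose each $j_{k+1}$ uniformly among the two allowed values. Put $q=n_{j_T}$. Then
$$\mathbb E[q\mid j_1,\dots,j_k]=(-\tfrac12)^{T-k}n_{j_k}.$$
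Since $n_{j_k}^\top P_{j_k}=0$, condition (4) holds. Hence $\rho_T\ge e^{\nu T}2^{1-T}$.

For the lower bound, use $u=-bB_\theta x$ with a large gain $b$. The closed-loop flow over a full interval tends to $e^\nu n_{j_k}n_{j_k}^\top$ as $b\to\infty$, and $|n_i^\top n_j|=\frac12$ for $i\ne j$. An interval of integer length $T\ge2$ contains at least $T-1$ full intervals. So the flow over it has norm at most $e^{\nu T}(2^{2-T}+o(1))$. Taking $T$ and then $b$ large gives the formula, by Theorem 1(c).

For $\nu\ge\ln2$, no finite data rate stabilizes the system over $\Theta^\delta$, although for small $\delta$ every weak limit of this class gives a controllable system.

## VII. Conclusions

For coders with timers, and stabilization that tolerates small perturbations of the timers, averaging is the only loss caused by requiring a finite data rate. The supremal decay rate is that of the averaged system under causal control with full information. For classically stabilizable systems, this identifies equicontinuity in mean as the weakest slow-switching assumption that always suffices. It also shows that slow switching is not necessary in itself.

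Three questions remain open. One is to estimate the data rate in terms of the class. Another is to find an exact criterion without the tolerance $\delta$ for all classes. The last is to treat sampled coders outside the cases of Proposition 2.

## Appendix

### A. Proof of Lemma 6

Let $(\theta_n,\xi_n,u_n)\to(\theta,\xi,u)$, with solutions $x_n$ and $x$. The difference $y_n=x_n-x$ satisfies
$$\dot y_n=A_{\theta_n}y_n+B_{\theta_n}(u_n-u)+\sum_i(\theta_{n,i}-\theta_i)(A_ix+B_iu).$$
The second term tends to zero in $L^1$. The primitives of the last term tend to zero pointwise, by weak-$*$ convergence. They are equicontinuous, so the convergence is uniform. Gronwall's inequality, applied to the integral equation, gives $y_n\to0$ uniformly. ∎

### B. Proof of Lemma 9

Assume first that $\sup_\theta\|u^\theta\|_{L^1[0,T]}<\infty$. Let $t_j=jT/m$. Define $u_m^\theta$ to be zero on $[0,t_1)$ and, on $[t_j,t_{j+1})$ for $1\le j<m$, to equal
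$$f_j(\theta)=\frac mT\int_{t_{j-1}}^{t_j}u^\theta(s)\,ds .$$
Each $f_j$ is bounded and $\mathcal F_{t_j}$-measurable. By (4), the identity holds for $u_m$.

For each $\theta$, the delayed averages $u_m^\theta$ converge to $u^\theta$ in $L^1[0,T]$, and their norms do not exceed that of $u^\theta$. Dominated convergence gives the identity for $u$.

In the general case, switch the input off when $\int_0^t\|u^\theta\|$ first reaches $n$. This integral is the total variation of the continuous adapted process $\int_0^tu^\theta$, so the switch-off time is a stopping time. The truncated input is therefore a policy, and the first case applies to it.

If $C$ bounds the original trajectories on $[0,T]$, then the final states under the truncated inputs are bounded by $Ce^{aT}$. For each $\theta$, they equal the original final state once $n$ is large. A second application of dominated convergence completes the proof. ∎
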